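# The Best Worst-Case Error of Rate-Limited Differentiators in the Plane, up to Absolute Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scalar super-twisting differentiator stays accurate under bounded noise even if its output may change only marginally faster than the true derivative. This note determines how far that property extends to signals in the plane. Let the signal's second derivative lie in a compact convex set $K$ with more than one point, let the output's rate be confined to a compact convex set $H\supseteq K$ after an initial phase, and let the noise be bounded by $N>0$. The least ultimate worst-case error of any causal differentiator is shown to lie between $\frac1{31}\Lambda\sqrt N$ and $81\Lambda\sqrt N$. Here $\Lambda$ is, in a limiting sense, the least sum of the square roots of the edge lengths of a convex polygon nested between $K$ and $H$. As a consequence, a norm on the plane admits an error bound that is uniform in the rate margin if and only if the straight edges of its unit ball make up the whole perimeter and their lengths have summable square roots.

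## 1 Introduction

Velocity estimates computed from noisy positions often drive actuators, and then both their accuracy and their rate of change matter. The super-twisting differentiator of Levant (1998) keeps both under control. For a scalar signal with $|\ddot f|\le L$, its output has the Lipschitz constant $\lambda_2L$, where $\lambda_2>1$ is one of its two gains. For noise bounded by $N$, Seeber (2023) proves that the worst-case error is at least $2\sqrt{(\lambda_2+1)NL}$ and, with a suitable second gain, at most twice that value. Shrinking the rate margin $\lambda_2-1$ thus slows down convergence, but the error bound does not deteriorate.

The scalar problem is by now well understood. Fomichev and Vysotskii (2022) give sharp error estimates for a super-twisting observer. Seeber and Haimovich (2023) show that $2\sqrt{2NL}$ is the best error of an exact causal differentiator, and Aldana-López et al. (2025) attain it with any output Lipschitz constant greater than $L$. Optimal differentiators of higher order, without a rate limit, are constructed by Seeber and Haimovich (2026).

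Applied componentwise, these results cover vector signals whose acceleration is confined to a box. Other sets call for multivariable algorithms, such as that of Nagesh and Edwards (2014). Pursuit games suggest that difficulties then arise. Rote (2003) shows that a pursuer with noisy position measurements cannot stay within bounded distance of an equally fast target in the plane, and Klein and Suri (2013) study faster pursuers under a relative error model. In both works, speeds are Euclidean and the tracked quantity itself is measured. How the accuracy of differentiation depends on the shape of the constraints appears not to have been determined.

This note answers that question in the plane, up to absolute constants, for all compact convex acceleration and rate constraints. The answer is a geometric quantity that involves no dynamics. It identifies exactly those norms on the plane to which a margin-independent bound like Seeber's can be extended by any causal algorithm. They include all polygonal norms and some others, but no strictly convex norm.

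Section 2 states the problem. Section 3 presents the lower bound, the upper bound, and the characterization of norms. Section 4 constructs a differentiator and a Lyapunov function that yield the upper bound. Section 5 works out examples, Section 6 concludes, and the appendix holds the remaining proofs.

**Notation:** Boldface letters denote vectors in $\mathbb R^2$, with components $\mathbf y=(y_1,y_2)$ and Euclidean norm $|\mathbf y|$. The closed unit disc is $D$, and $\operatorname{co}$ is the convex hull. For real $x$, let $x_+=\max\{x,0\}$ and $\lfloor x\rceil^2=x|x|$, and let $\operatorname{sat}x$ be the point of $[-1,1]$ nearest to $x$. A polygon is the convex hull of finitely many points; a segment counts as a polygon with two edges.

## 2 Rate-limited differentiators

Throughout, $K\subseteq H\subset\mathbb R^2$ are compact and convex, $K$ has diameter $d>0$, and $N>0$. The input is $\mathbf u=\mathbf f+\boldsymbol\eta$ on $[0,\infty)$. The pair $(\mathbf f,\boldsymbol\eta)$ is *admissible* if $\dot{\mathbf f}$ is Lipschitz continuous, $\boldsymbol\eta$ is measurable, and

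$$\ddot{\mathbf f}(t)\in K\ \text{ almost everywhere},\qquad |\boldsymbol\eta(t)|\le N\ \text{ for all }t .$$

A *causal differentiator* is any map from inputs to outputs $\mathbf y$ such that $\mathbf y(t)$ depends only on $\mathbf u$ on $[0,t]$. It is *$H$-limited* if for every admissible pair there is a $t_0$ with

$$\mathbf y(t)-\mathbf y(s)\in(t-s)H\qquad\text{for all }t\ge s\ge t_0, \tag{1}$$

that is, $\mathbf y$ is Lipschitz continuous with $\dot{\mathbf y}\in H$ from $t_0$ on. Its *worst-case error* is the supremum of $\limsup_{t\to\infty}|\mathbf y(t)-\dot{\mathbf f}(t)|$ over all admissible pairs. Let $E^*(K,H,N)$ be the infimum of this error over all $H$-limited causal differentiators.

For a polygon $P$ with edge lengths $\ell_j$, put $\Lambda(P)=\sum_j\sqrt{\ell_j}$, and define

$$\Lambda(K,H)=\sup_{\varepsilon>0}\ \inf\{\Lambda(P):K\subseteq P\subseteq H+\varepsilon D\}. \tag{2}$$

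This value may be infinite. The tolerance $\varepsilon$ is needed because no polygon need fit between $K$ and $H$ when their boundaries touch.

A polygon containing $K$ has two vertices at distance at least $d$, and they are joined by two chains of edges. Hence $\Lambda(P)\ge2\sqrt d$ for every such polygon, and $\Lambda(K,H)\ge2\sqrt d$.

## 3 Main Results

The next two statements together show that

$$\tfrac1{31}\,\Lambda(K,H)\sqrt N\ \le\ E^*(K,H,N)\ \le\ 81\,\Lambda(K,H)\sqrt N. \tag{3}$$

### 3.1 Lower bound

The lower bound allows the differentiator unlimited memory and knowledge of $N$. It is proven in Appendix A.1.

**Proposition 3.1.** *Every $H$-limited causal differentiator has a worst-case error of at least $\frac1{31}\Lambda(K,H)\sqrt N$.*

### 3.2 Upper bound

The matching upper bound is proven in Section 4.

**Theorem 3.2.** *Suppose that $\Lambda(K,H)<\infty$, and let $t_0=4\sqrt{N/d}$. Then there is a causal differentiator, depending on $K$, $H$, and $N$, that for every admissible pair satisfies (1) and*

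$$|\mathbf y(t)-\dot{\mathbf f}(t)|\le81\,\Lambda(K,H)\sqrt N\qquad\text{for all }t\ge t_0 .$$

The planar counterpart of the super-twisting setting is $K=LB$ and $H=\lambda LB$, where $B$ is the unit ball of a norm. Call the maximal line segments in the boundary of $B$ its edges. The following consequence of (3) is proven in Appendix A.2.

**Corollary 3.3.** *Let $B$ be the unit ball of a norm on $\mathbb R^2$, let $\ell_j$ be the lengths of its edges, and let $L>0$. Then $E^*(LB,\lambda LB,N)$ stays bounded as $\lambda\to1^+$ if and only if*

$$\sum_j\ell_j=\text{perimeter of }B\qquad\text{and}\qquad\sum_j\sqrt{\ell_j}<\infty. \tag{4}$$

*In that case, $\Lambda(B,B)=\sum_j\sqrt{\ell_j}$, and the error is finite even for $\lambda=1$.*

**Remark 3.4 (Tuning).** In the scalar case, lowering $\lambda_2$ trades convergence speed for accuracy. If (4) fails, lowering the rate margin eventually destroys accuracy. No redesign of the correction terms and no additional states can prevent this.

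**Remark 3.5 (Unknown noise bound).** Knowledge of $N$ can be dispensed with, at the price of an input-dependent $t_0$ in (1). Let $N_k$ be the infimum of the noise bounds that are compatible with $\mathbf u$ on $[0,k]$. If $N_k>0$, use on $[k,k+1)$ the output of Theorem 3.2 tuned to the power of two in $(N_k,2N_k]$. If $N_k=0$, use the left derivative of $\mathbf u$, or zero where it does not exist.

Since $N_k$ is nondecreasing and at most $N$, the tuning changes only finitely often. If all $N_k$ vanish, then $\mathbf u$ is itself an admissible signal. In either case, (1) eventually holds, and $\mathbf y(t)$ is within $81\Lambda(K,H)\sqrt{2N}$ of the derivative of a signal that explains the data up to time $t$ with noise at most $2N$. By the difference quotient estimate in (6) below, the derivatives of two such signals eventually differ by at most $4\sqrt{2Nd}$. The worst-case error is therefore at most $118\Lambda(K,H)\sqrt N$, simultaneously for all $N\ge0$.

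## 4 Lyapunov Function and Proof of the Upper Bound

Fix a polygon $P\supseteq K$ and abbreviate

$$\rho=\Lambda(P)\sqrt N\ge2\sqrt{Nd},\qquad R=15\rho .$$

A differentiator with $\dot{\mathbf y}\in P$ is now constructed. Its first component is designed not to oscillate more than the true derivative, relative to each vertex of $P$. This leaves the second component enough of the rate set to keep up.

### 4.1 The differentiator

*Coordinates.* Assume $\mathbf 0\in K$. This is achieved by subtracting $\mathbf pt^2/2$ from the input and adding $\mathbf pt$ to the output, for a fixed $\mathbf p\in K$.

An edge of length $\ell$ and inclination $\varphi$ has width $g=\ell|\cos\varphi|$ and height $h=\ell|\sin\varphi|$. The mean of $h/\sqrt g$ over $\varphi$ is $\frac4\pi\sqrt\ell$. The coordinates may thus be rotated such that no edge of $P$ is vertical and

$$\sum_{\text{edges of }P}\frac{h}{\sqrt g}\le\frac4\pi\Lambda(P). \tag{5}$$

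*Prefilter.* Let $\Delta=2\sqrt{N/d}$, so that $t_0=2\Delta$. Denote moving averages over $[t-\Delta,t]$ by a bar, and put

$$\mathbf v=\dot{\bar{\mathbf f}},\qquad \mathbf q(t)=\frac{\bar{\mathbf u}(t)-\bar{\mathbf u}(t-\Delta)}{\Delta}.$$

Then $\bar{\mathbf u}$ is continuous, $|\bar{\boldsymbol\eta}|\le N$, and $\dot{\mathbf v}\in K$. Since $K\subseteq dD$, for $t\ge t_0$ one has

$$|\mathbf v-\dot{\mathbf f}|\le\frac{d\Delta}2\le\frac\rho2,\qquad|\mathbf q-\mathbf v|\le\frac{2N}\Delta+\frac{d\Delta}2=2\sqrt{Nd}\le\rho. \tag{6}$$

*Parametrization of the boundary.* The upper boundary of $P$ is the graph of a concave function $\kappa$ with vertices at $c_0<\dots<c_m$. Let $c_n$ be a maximizer of $\kappa$, and let $g_i=c_i-c_{i-1}$ and $h_i$ be the width and height of the $i$-th edge. Define the *nodes*

$$Z_j^-=-R+30\sqrt N\sum_{i\le j}\sqrt{g_i}\quad(0\le j\le n),\qquad Z_j^+=R-30\sqrt N\sum_{i>j}\sqrt{g_i}\quad(n\le j\le m). \tag{7}$$

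The choice of $R$ ensures $Z_n^-\le Z_n^+$. Define $\beta:\mathbb R\to\mathbb R$ by $\beta(-R)=c_0$ and

$$\beta'(\zeta)=\frac{\operatorname{dist}(\zeta,\text{nodes})}{225N}\quad\text{on }[-R,Z_n^-]\cup[Z_n^+,R],\qquad\beta'(\zeta)=0\quad\text{elsewhere}.$$

Across the gap of length $30\sqrt{Ng_i}$ that belongs to the $i$-th edge, $\beta$ increases by exactly $g_i$. Hence $\beta(Z_j^\pm)=c_j$, and every node satisfies

$$\beta(\zeta)-c_j\in\operatorname{co}\Big\{0,\frac{\lfloor\zeta-Z_j^\pm\rceil^2}{450N}\Big\}\qquad\text{for all }\zeta. \tag{8}$$

This is the familiar way of building a function with prescribed critical values, cf. Bates and Norton (1996), and it is where the square roots enter.

Put $\boldsymbol\gamma_{\rm up}(\zeta)=(\beta(\zeta),\kappa(\beta(\zeta)))$. Define $\boldsymbol\gamma_{\rm low}$ in the same way from the lower boundary, using a lowest vertex in place of a highest one. Both curves have the nodes $-R$ and $R$, which they map to the leftmost and the rightmost vertex of $P$.

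*Dynamics.* Set $\mathbf y=\mathbf 0$ before $t_0$, and afterwards

$$\dot{\mathbf y}=\frac{1+\sigma}2\boldsymbol\gamma_{\rm up}(\zeta)+\frac{1-\sigma}2\boldsymbol\gamma_{\rm low}(\zeta),\qquad\sigma=\operatorname{sat}\frac{q_2-y_2}\rho,\qquad\mathbf y(t_0)=\mathbf q(t_0). \tag{9}$$

Clearly $\dot{\mathbf y}\in P$. The scalar $\zeta$ estimates the first component of the error $\mathbf z=\mathbf v-\mathbf y$. It equals $\zeta_k$ on the *round* $[t_k,t_{k+1})$, with $\zeta_0=0$. The *event time* $t_{k+1}$ is the first time at which

$$e_k(t)=\bar u_1(t)-\bar u_1(t_k)-\int_{t_k}^t(y_1+\zeta_k)$$

reaches $\pm4N$, or $\infty$ if this never happens. At that time,

$$\zeta_{k+1}=\zeta_k\pm\frac{2N}{t_{k+1}-t_k}, \tag{10}$$

with the sign of $e_k(t_{k+1})$. Letting the noise bound determine the window length in this manner is related to the adaptive windowing of Janabi-Sharifi et al. (2000).

The quantity $e_k(t)$ differs from $\int_{t_k}^t(z_1-\zeta_k)$ by at most $2N$. This has two consequences:

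* **(E1)** $\zeta_{k+1}$ lies between $\zeta_k$ and the mean of $z_1$ over $[t_k,t_{k+1}]$.
* **(E2)** $\big|\int_s^t(z_1-\zeta_k)\big|\le10N$ whenever $t_k\le s\le t\le t_{k+1}$.

On bounded time intervals, $z_1$ is bounded, and so is $\zeta$ by (E1). In view of (10), events cannot accumulate. Within a round, the right-hand side of (9) is Lipschitz continuous in $\mathbf y$. The differentiator is thus well defined and causal.

### 4.2 Lyapunov function and auxiliary lemmata

For a level $Z\in\mathbb R$, consider the piecewise linear function

$$V_Z=\Big(\frac{\zeta-Z}4\Big)_++\Big(z_1-Z-\frac{\zeta-Z}4\Big)_+. \tag{11}$$

The first lemma is a dissipation inequality that contains no noise term. It is proven in Appendix A.3.

**Lemma 4.1.** *Let $c,Z\in\mathbb R$ and $t_0\le s\le t$. Suppose that*

$$\dot y_1-c\in\operatorname{co}\Big\{0,\frac{\lfloor\zeta-Z\rceil^2}{450N}\Big\}\quad\text{almost everywhere on }[s,t], \tag{12}$$

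*and that either $s$ is one of the times $t_k$ or $(s,t)$ contains no event. Then*

$$(z_1(t)-Z)_++\int_s^t\big[(\dot y_1-c)_+-(\dot v_1-c)_+\big]\le V_Z(s). \tag{13}$$

*The mirrored inequality, with the signs of $y_1,v_1,z_1,\zeta,c,Z$ reversed, holds as well.*

Applying it to the two extreme vertices bounds $z_1$, and summing it over the vertices of one boundary chain bounds $z_2$. This gives the second lemma, which is proven in Appendix A.4.

**Lemma 4.2.** *For every admissible pair and all $t\ge t_0$, one has $|z_1(t)|\le15\rho$ and $|z_2(t)|\le79\rho$.*

### 4.3 Proof of Theorem 3.2

By Lemma 4.2 and (6), the differentiator built from $P$ satisfies

$$|\mathbf y(t)-\dot{\mathbf f}(t)|\le\Big(\sqrt{15^2+79^2}+\tfrac12\Big)\rho\le81\Lambda(P)\sqrt N\qquad\text{for all }t\ge t_0. \tag{14}$$

Choose polygons $P_k$ with $K\subseteq P_k\subseteq H+\frac1kD$ and $\Lambda(P_k)\le\Lambda(K,H)+\frac1k$. The corresponding outputs $\mathbf y^{(k)}$ share the initial time and initial value, and their rates are uniformly bounded. For each input and each $t$, the sequence $\mathbf y^{(k)}(t)$ is therefore bounded.

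Let $\mathbf y(t)$ be its limit along a free ultrafilter, the same one for all inputs and times. This preserves causality. The inclusions $\mathbf y^{(k)}(t)-\mathbf y^{(k)}(s)\in(t-s)(H+\frac1kD)$ yield (1), and (14) yields the error bound. ∎

Only this last step is nonconstructive. For any given polygon between $K$ and $H$, the explicit differentiator (9) is $H$-limited and satisfies (14).

## 5 Examples

Let $L=1$. By (3), the best error for a unit ball $B$ has the order of $\Lambda(B,\lambda B)\sqrt N$.

**Regular polygons.** For the regular $m$-gon inscribed in the unit circle, with $m\ge4$ even, $\Lambda(B,B)=m\sqrt{2\sin(\pi/m)}$. The best error without a rate margin thus has the order $\sqrt{mN}$.

**Rates of divergence.** Two elementary estimates determine the order of (2) in further cases.

For an upper estimate, consider a boundary arc of length $\ell$ and turning angle $\alpha$. Cut it into $O(k)$ pieces, each of length at most $\ell/k$ and turning angle at most $\alpha/k$. The supporting lines at the cuts stay within $O(\ell\alpha/k^2)$ of the arc. By the Cauchy–Schwarz inequality, they contribute $O(\sqrt{k\ell})$ to $\Lambda(P)$. This standard approximation shows that $\Lambda(B,\lambda B)=O((\lambda-1)^{-1/4})$ as $\lambda\to1^+$, for every norm.

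For a lower estimate, let $B\subseteq D$ contain unit vectors $\mathbf a_i$, listed in cyclic order, and put $\delta=\sqrt{\lambda^2-1}$. If $B\subseteq P\subseteq\lambda D$, then a vertex of $P$ that is extreme in the direction $\mathbf a_i$ lies within $\delta$ of $\mathbf a_i$. These vertices are in cyclic order too. Subadditivity of the square root and continuity in $\lambda$ give

$$\Lambda(B,\lambda B)\ge\sum_i\sqrt{(|\mathbf a_{i+1}-\mathbf a_i|-2\delta)_+}. \tag{15}$$

For the disc, points spaced about $4\delta$ apart show that the exponent $1/4$ is attained.

Now let $p>1$, and let $B_p$ be the closed convex hull of the points $\pm(\cos j^{1-p},\sin j^{1-p})$ for $j=1,2,\dots$ Apart from two long edges, its edges have lengths of the order $j^{-p}$. Put $J=\lceil\delta^{-1/p}\rceil$. Then (15) gives a lower bound of the order $\sum_{j\le J}j^{-p/2}$.

The two arcs beyond the $J$-th point have length and turning angle $O(J^{1-p})$. Keeping all other edges and approximating these arcs with $k$ a large multiple of $J$ adds only $O(J^{1-p/2})$. The two bounds therefore match, and the following orders result as $\lambda\to1^+$.

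| Unit ball | Order of $E^*(B,\lambda B,N)/\sqrt N$ |
|---|---|
| any polygon, or $B_p$ with $p>2$ | $1$ |
| $B_2$ | $\log\frac1{\lambda-1}$ |
| $B_p$ with $1<p<2$ | $(\lambda-1)^{-(2-p)/(4p)}$ |
| disc | $(\lambda-1)^{-1/4}$ |

Every exponent from $0$ to $1/4$ occurs, and no larger one does.

**The unit-vector super-twisting differentiator.** The loss of accuracy is visible at ordinary gains. Consider

$$\dot{\mathbf x}=\lambda_1\frac{\mathbf e}{|\mathbf e|^{1/2}}+\mathbf y,\qquad\dot{\mathbf y}=\lambda_2\frac{\mathbf e}{|\mathbf e|},\qquad\mathbf e=\mathbf u-\mathbf x,$$

with $\lambda_2>1$ and zero initial state. Choose an acute angle $\varphi$ with $\lambda_2\cos\varphi<1$, and prescribe

$$\mathbf e(t)=r(t)^2\big(\cos\varphi,\ \sin\varphi\,\operatorname{sign}\cos\omega t\big),$$

where $r$ increases smoothly from $r(0)=0$ to a value $r_\infty$ and then stays constant. Integration determines $\mathbf y$, $\mathbf x$, and $\mathbf u=\mathbf x+\mathbf e$. Let $\mathbf f=(u_1,0)$ and $\boldsymbol\eta=(0,u_2)$.

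Then $\ddot f_1=(\lambda_2+\lambda_1\dot r+2\dot r^2+2r\ddot r)\cos\varphi$ lies in $[-1,1]$ if $r$ varies slowly. Moreover, $|\boldsymbol\eta|\le r_\infty^2\sin\varphi+O(1/\omega)$ uniformly in time. Once $r$ is constant, $\dot f_1-y_1=\lambda_1r_\infty\cos\varphi$. Persistent errors thus come arbitrarily close to

$$\frac{\lambda_1\sqrt N}{\sqrt{\lambda_2}\,(\lambda_2^2-1)^{1/4}}.$$

The gains $\lambda_1=4.06$ and $\lambda_2=1.05$ satisfy the condition of Seeber (2023), which bounds the scalar error by $5.73\sqrt N$. In the plane, they allow an error of $7.0\sqrt N$.

## 6 Conclusion and Outlook

For planar signals with compact convex acceleration and rate constraints, the best worst-case differentiation error was determined up to absolute constants. It is governed by the square roots of the edge lengths of a nested polygon. The margin-independent accuracy of the scalar super-twisting differentiator can be reproduced in the plane exactly for the norms that satisfy (4). The constants in (3) are far apart and were not optimized. Their best values, and the counterpart of (2) in three or more dimensions, remain open.

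## A Proofs

### A.1 Proof of Proposition 3.1

Consider an $H$-limited causal differentiator whose worst-case error is less than some finite $E$. It suffices to show that $\Lambda(K,H)\sqrt N\le31E$.

*Step 1: an invariant set.* There is a nonempty compact set $\Omega\subseteq ED$ with the following property.

> **(I)** For all $\mathbf z\in\Omega$, all $\mathbf a,\mathbf a'\in K$, and all $T>0$ with $T^2|\mathbf a-\mathbf a'|\le4N$, there is a $\mathbf b\in H$ such that $\mathbf z+T(\mathbf a-\mathbf b)$ and $\mathbf z+T(\mathbf a'-\mathbf b)$ both lie in $\Omega$.

To see this, call the restriction of an admissible pair to an interval $[0,\tau]$ a history. For some history, every admissible continuation satisfies both (1) and $|\dot{\mathbf f}-\mathbf y|\le E$ on $[\tau,\infty)$. Otherwise, by causality, every history could be prolonged by at least one time unit so that a violation occurs in the added interval. Repeating this would give one admissible pair with arbitrarily late violations, which is a contradiction.

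Fix such a history. Let $\Omega$ be the closure of the set of all values $\dot{\mathbf f}(t)-\mathbf y(t)$, $t\ge\tau$, along its continuations.

Suppose that $\mathbf z$ is attained at time $t$. Use two indistinguishable branches, as do Rote (2003) and Seeber and Haimovich (2023): on $(t,t+T]$, continue the signal with the constant acceleration $\mathbf a$ or $\mathbf a'$, and let the input be the mean of the two signals. The noise is at most $T^2|\mathbf a-\mathbf a'|/4\le N$. Both branches produce the same output $\mathbf y(t+T)=\mathbf y(t)+T\mathbf b$ with $\mathbf b\in H$. This proves (I) for attained values, and compactness of $H$ extends it to the closure.

For $|\mathbf a-\mathbf a'|=d$, property (I) yields two points of $\Omega$ at distance $2\sqrt{Nd}$. Hence

$$\sqrt{Nd}\le E. \tag{16}$$

*Step 2: a nested polygon.* Fix $\varepsilon>0$. A polygon is built greedily, in the spirit of Aggarwal et al. (1989).

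For $0<\theta'-\theta\le\pi/2$, let $\mathbf p(\theta,\theta')$ be the intersection of the supporting lines of $K$ with outer normal angles $\theta$ and $\theta'$. It is continuous in $\theta'$ and lies within $d(\theta'-\theta)$ of $K$. Let $\theta_0=0$, and let $\theta_{i+1}$ be the smallest $\theta>\theta_i$ that is a multiple of $\pi/2$ or satisfies $\operatorname{dist}(\mathbf p(\theta_i,\theta),H)=\varepsilon$. Steps of the second kind have length at least $\varepsilon/d$, so $2\pi$ is reached after finitely many steps. Indices are cyclic from now on.

The supporting lines so selected bound a polygon $P$ with $K\subseteq P\subseteq H+\varepsilon D$. Its vertices are $\mathbf p_i=\mathbf p(\theta_{i-1},\theta_i)$. The edge from $\mathbf p_i$ to $\mathbf p_{i+1}$ has length $\ell_i\ge0$ and outer unit normal $\boldsymbol\xi_i$, and it contains a point $\mathbf a_i\in K$.

Call $i$ *regular* if neither $\theta_i$ nor $\theta_{i+1}$ is a multiple of $\pi/2$. In that case, $\mathbf p_i,\mathbf p_{i+1}\notin H$, hence $\ell_i>0$, and $\theta_{i+1}-\theta_{i-1}<\pi/2$. At most eight indices are not regular. Since $P$ lies in a square of side $d$, its perimeter is at most $4d$, and so

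$$\sum_{i\text{ not regular}}\sqrt{\ell_i}\le\sqrt{32d}. \tag{17}$$

*Step 3: each regular edge forces length in $\Omega$.* Let $\mathbf z_i$ maximize $\boldsymbol\xi_i\cdot\mathbf z$ over $\Omega$, and put $s_i=\ell_{i-1}+\ell_i+\ell_{i+1}$. It is claimed that, for regular $i$,

$$|\mathbf z_{i+1}-\mathbf z_{i-1}|\ge T\ell_i\qquad\text{with }T=2\sqrt{N/s_i}. \tag{18}$$

Since $|\mathbf a_{i+1}-\mathbf a_{i-1}|\le s_i$, property (I) gives a $\mathbf b\in H$ with $\mathbf z_{i-1}+T(\mathbf a_{i\pm1}-\mathbf b)\in\Omega$. The maximality of $\mathbf z_{i-1}$ implies

$$\boldsymbol\xi_{i-1}\cdot(\mathbf b-\mathbf p_i)=\boldsymbol\xi_{i-1}\cdot(\mathbf b-\mathbf a_{i-1})\ge0 .$$

Assign to each point $\mathbf x$ the coordinates $\boldsymbol\xi_{i-1}\cdot(\mathbf x-\mathbf p_i)$ and $\boldsymbol\xi_i\cdot(\mathbf x-\mathbf p_i)$. Then $\mathbf a_{i-1}$ and $\mathbf a_i$ lie on the two negative half-axes. If $\mathbf b$ were in the closed first quadrant, then $\mathbf p_i\in\operatorname{co}\{\mathbf a_{i-1},\mathbf a_i,\mathbf b\}\subseteq H$, which is false. Hence $\boldsymbol\xi_i\cdot(\mathbf b-\mathbf p_i)<0$.

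Because $\boldsymbol\xi_i$ is a positive combination of $\boldsymbol\xi_{i-1}$ and $\boldsymbol\xi_{i+1}$, it follows that $\boldsymbol\xi_{i+1}\cdot(\mathbf b-\mathbf p_i)<0$. The maximality of $\mathbf z_{i+1}$ now gives

$$\boldsymbol\xi_{i+1}\cdot(\mathbf z_{i+1}-\mathbf z_{i-1})\ge T\boldsymbol\xi_{i+1}\cdot(\mathbf a_{i+1}-\mathbf b)\ge T\boldsymbol\xi_{i+1}\cdot(\mathbf p_{i+1}-\mathbf p_i).$$

Thus the vector $\mathbf r=\mathbf z_{i+1}-\mathbf z_{i-1}-T(\mathbf p_{i+1}-\mathbf p_i)$ satisfies $\boldsymbol\xi_{i+1}\cdot\mathbf r\ge0$. The same argument, started from $\mathbf z_{i+1}$ and using $\mathbf p_{i+1}\notin H$, gives $\boldsymbol\xi_{i-1}\cdot\mathbf r\le0$.

Both turning angles are acute, so $\mathbf p_{i+1}-\mathbf p_i$ is a positive combination of $\boldsymbol\xi_{i+1}$ and $-\boldsymbol\xi_{i-1}$. Therefore $(\mathbf p_{i+1}-\mathbf p_i)\cdot\mathbf r\ge0$, which implies (18).

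*Step 4: summation.* The points $\mathbf z_i$ lie in cyclic order on the boundary of $\operatorname{co}\Omega\subseteq ED$. Hence $\sum_i|\mathbf z_{i+1}-\mathbf z_{i-1}|\le4\pi E$. Furthermore,

$$\frac{\ell_i}{\sqrt{s_i}}\ge\frac23\sqrt{\ell_i}-\frac19\sqrt{s_i}\qquad\text{and}\qquad\sum_i\sqrt{s_i}\le3\Lambda(P),$$

where the first inequality is $(\sqrt{\ell_i}-\sqrt{s_i}/3)^2\ge0$. Summing (18) over the regular indices and using (17) yields

$$4\pi E\ge2\sqrt N\Big[\frac23\big(\Lambda(P)-\sqrt{32d}\big)-\frac13\Lambda(P)\Big].$$

With (16), this gives $\Lambda(P)\sqrt N\le(6\pi+8\sqrt2)E\le31E$. Since $\varepsilon$ was arbitrary, the claim follows. ∎

### A.2 Proof of Corollary 3.3

Definition (2) gives $\Lambda(LB,\lambda LB)=\sqrt L\,\Lambda(B,\lambda B)$. Since the origin is interior to $B$, it also shows that $\Lambda(B,\lambda B)$ increases to $\Lambda(B,B)$ as $\lambda$ decreases to one. By (3), it remains to evaluate $\Lambda(B,B)$.

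The length measure of a planar convex body assigns to a set of outer normals the length of the corresponding part of the boundary. Its total mass is the perimeter, and its atoms are the edges. It is weakly continuous with respect to Hausdorff convergence (Schneider, 2014, Section 4.2).

Suppose that $\Lambda(B,B)<\infty$, and take polygons $P_k\to B$ with $\Lambda(P_k)\to\Lambda(B,B)$. The $j$-th longest edge of $P_k$ has length at most $\Lambda(P_k)^2/j^2$. Pad the lists of edges with zeros, and pass to a subsequence along which, for every $j$, this length and the corresponding normal converge. By dominated convergence, the length measure of $B$ is the sum of the limiting atoms. The edges of $B$ therefore make up its perimeter. Fatou's lemma, together with subadditivity of the square root for atoms that merge, gives $\sum_j\sqrt{\ell_j}\le\Lambda(B,B)$.

Conversely, suppose that (4) holds. The edge vectors of $B$ then add up to zero, and their partial sums in angular order give its support points. Keep the first $k$ vectors and replace all others, of total length $r_k\to0$, by their sum. The resulting vectors form a polygon $Q_k$. After a translation, its support function differs from that of $B$ by at most $2r_k$. The polygons $P_k=Q_k+[-2r_k,2r_k]^2$ thus contain $B$ and converge to it, and

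$$\Lambda(P_k)\le\sum_j\sqrt{\ell_j}+9\sqrt{r_k}.$$

Hence $\Lambda(B,B)\le\sum_j\sqrt{\ell_j}$. ∎

### A.3 Proof of Lemma 4.1

The component index is dropped. Only (10), (12), (E1), and (E2) are used. They are invariant under a reversal of all signs, which gives the mirrored statement. They are also preserved when $v,y,\zeta$ are replaced by $v-ct$, $y+Z-ct$, $\zeta-Z$. It may thus be assumed that $c=Z=0$.

Put $w=y+\zeta/4$. Then $V=(w-y)_++(v-w)_+$ is the positive variation of the three-term sequence $y,w,v$.

First let $t_k\le s<t\le t_{k+1}$. Consider the continuous real path $\Gamma$ that runs monotonically from $y(s)$ to $w(s)$, then monotonically to $v(s)$, and then follows $v$ until time $t$. Its positive variation is $V(s)+\int_s^t\dot v_+$. Two facts are shown below:

1. $\Gamma$ attains the value $y(t)$.
2. If $s=t_k$ and $t=t_{k+1}$, then $\Gamma$ attains $y(t)$ and $w(t)=y(t)+\zeta_{k+1}/4$, in this order.

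Values attained in order have no more positive variation than the path. Moreover, $y$ is monotone within a round by (12). The sequences $y(s),y(t),v(t)$ and $y(s),y(t),w(t),v(t)$ therefore give

$$z(t)_++\int_s^t(\dot y_+-\dot v_+)\le V(s)\qquad\text{and}\qquad V(t_{k+1})+\int_{t_k}^{t_{k+1}}(\dot y_+-\dot v_+)\le V(t_k).$$

Using the second inequality for complete rounds and the first for the remaining interval proves (13).

Both facts are invariant under sign reversal, so let $\zeta_k\ge0$. Then $0\le\dot y\le\zeta_k^2/(450N)$. Put $T=t-s$ and $\tau=15N/\zeta_k$, with $\tau=\infty$ if $\zeta_k=0$.

*Case $T>\tau$.* On $[t-\tau,t]$, one has $y\ge y(t)-\zeta_k/30$. By (E2), the mean of $z$ over this interval is at least $\zeta_k-10N/\tau=\zeta_k/3$. Hence $v$ attains a value of at least $y(t)+\frac3{10}\zeta_k$. In the situation of the second fact, (10) gives $0\le\zeta_{k+1}/4\le\frac{17}{60}\zeta_k$, so that

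$$y(s)\le y(t)\le w(t)\le\max\Gamma .$$

Since $\Gamma$ starts at $y(s)$, both facts follow from the intermediate value theorem.

*Case $T\le\tau$.* Here

$$0\le y(t)-y(s)\le\frac{\zeta_k^2T}{450N}\le\min\Big\{\frac{\zeta_k}{30},\frac N{2T}\Big\}. \tag{19}$$

Thus $y(t)$ is attained on the first leg of $\Gamma$, which proves the first fact. From that point on, $\Gamma$ attains $y(t)$, $w(s)$, and the mean $\langle v\rangle$ of $v$ over $[s,t]$. By (19), this mean satisfies

$$y(t)+\langle z\rangle-\zeta_k/30\le\langle v\rangle\le y(t)+\langle z\rangle .$$

For the second fact, it suffices to place $w(t)$ between two of these three values.

* If $\zeta_{k+1}>\zeta_k$, then $\langle z\rangle\ge\zeta_{k+1}$ by (E1), so $y(t)\le w(t)\le\langle v\rangle$.
* If $0\le\zeta_{k+1}<\zeta_k$, then $(\zeta_k-\zeta_{k+1})/4=N/(2T)$ by (10), so (19) gives $y(t)\le w(t)\le w(s)$.
* If $\zeta_{k+1}<0$, then $\langle z\rangle\le\zeta_{k+1}$ by (E1), so $\langle v\rangle\le w(t)\le y(t)$. ∎

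### A.4 Proof of Lemma 4.2

*First component.* Both boundary curves satisfy (8) at the node $R$. Hence (12) holds with $c=c_m$ and $Z=R$ on all of $[t_0,\infty)$, whatever the value of $\sigma$. The integrand in (13) vanishes, since $\dot y_1,\dot v_1\le c_m$. Also $V_R(t_0)=(z_1(t_0)-\frac34R)_+=0$ by (6). Lemma 4.1 thus gives $z_1\le R$. Its mirrored version at the node $-R$ gives $z_1\ge-R$. By (E1), $|\zeta|\le R$ as well.

*Second component.* Suppose that $z_2(t)>2\rho$. Since $|z_2(t_0)|\le\rho$, there is a last time $s<t$ with $z_2(s)=2\rho$. On $[s,t]$, (6) gives $q_2-y_2\ge\rho$. Thus $\dot{\mathbf y}=\boldsymbol\gamma_{\rm up}(\zeta)$ there, and (12) holds for every node in (7). It is claimed that

$$\int_s^t\big[(\dot y_1-c_j)_+-(\dot v_1-c_j)_+\big]\le2(R-Z_j^+)\qquad\text{for }j\ge n. \tag{20}$$

Write $Z=Z_j^+$. While $\zeta\le Z$, the integrand is nonpositive. While $\zeta>Z$, one has

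$$V_Z=\max\{(\zeta-Z)/4,\ z_1-Z\}\le R-Z .$$

Let $s_1$ be the first event time after $s$, and let $s_2$ be the first event time from $s_1$ on at which $\zeta>Z$. Replace either by $t$ if there is no such time before $t$. By Lemma 4.1, each of the intervals $[s,s_1]$ and $[s_2,t]$ contributes at most $R-Z$. The interval $[s_1,s_2]$ contributes at most zero. This proves (20). The mirrored argument gives

$$\int_s^t\big[(c_j-\dot y_1)_+-(c_j-\dot v_1)_+\big]\le2(Z_j^-+R)\qquad\text{for }j\le n. \tag{21}$$

Since $\kappa$ is concave with a maximum at $c_n$, on $[c_0,c_m]$ it can be written as

$$\kappa(a)=\kappa(c_n)-\sum_{j=n}^{m-1}\alpha_j^+(a-c_j)_+-\sum_{j=1}^n\alpha_j^-(c_j-a)_+$$

with $\alpha_j^\pm\ge0$. The absolute slope $h_i/g_i$ equals $\sum_{j=n}^{i-1}\alpha_j^+$ for $i>n$, and $\sum_{j=i}^n\alpha_j^-$ for $i\le n$.

Because $\dot{\mathbf v}\in P$, one has $\dot z_2\le\kappa(\dot v_1)-\kappa(\dot y_1)$ on $[s,t]$. Integrating this inequality and using (20), (21), (7), and (5) gives

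$$\begin{aligned}
z_2(t)&\le2\rho+2\sum_j\alpha_j^+(R-Z_j^+)+2\sum_j\alpha_j^-(Z_j^-+R)\\
&=2\rho+60\sqrt N\sum_{i=1}^m\frac{h_i}{\sqrt{g_i}}\ \le\ \Big(2+\frac{240}\pi\Big)\rho\ <\ 79\rho .
\end{aligned}$$

The same argument for the lower boundary gives $z_2\ge-79\rho$. ∎

## References

Aggarwal, A., Booth, H., O'Rourke, J., Suri, S., Yap, C.K., 1989. Finding minimal convex nested polygons. *Information and Computation* 83, 98–110.

Aldana-López, R., Seeber, R., Haimovich, H., Gómez-Gutiérrez, D., 2025. Optimal robust exact first-order differentiators with Lipschitz-continuous output. *IEEE Transactions on Automatic Control*. arXiv:2404.05863.

Bates, S.M., Norton, A., 1996. On sets of critical values in the real line. *Duke Mathematical Journal* 83, 399–413.

Fomichev, V.V., Vysotskii, A.O., 2022. Sharp estimate of the observation error for the super-twisting algorithm in the presence of measurement error (in Russian). *Differentsial'nye Uravneniya* 58, 1716–1718.

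Janabi-Sharifi, F., Hayward, V., Chen, C.-S.J., 2000. Discrete-time adaptive windowing for velocity estimation. *IEEE Transactions on Control Systems Technology* 8, 1003–1009.

Klein, K., Suri, S., 2013. Trackability with imprecise localization. arXiv:1312.6573.

Levant, A., 1998. Robust exact differentiation via sliding mode technique. *Automatica* 34, 379–384.

Nagesh, I., Edwards, C., 2014. A multivariable super-twisting sliding mode approach. *Automatica* 50, 984–988.

Rote, G., 2003. Pursuit-evasion with imprecise target location. In: *Proc. 14th ACM-SIAM Symposium on Discrete Algorithms*, pp. 747–753.

Schneider, R., 2014. *Convex Bodies: The Brunn–Minkowski Theory*, second ed. Cambridge University Press.

Seeber, R., 2023. Worst-case error bounds for the super-twisting differentiator in presence of measurement noise. arXiv:2303.03116.

Seeber, R., Haimovich, H., 2023. Optimal robust exact differentiation via linear adaptive techniques. *Automatica* 148, 110725.

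Seeber, R., Haimovich, H., 2026. Deterministically optimal robust exact differentiators of arbitrary order. arXiv:2609.15564.
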